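# Regionalized Assortment Planning under Logit Demand: Approximation Schemes and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract** A chain retailer saves money on products that all stores of a region carry, but its stores serve different customers. Corsten, Hopf, Kasper, and Thielen modeled this trade-off for given demand and obtained a 2-approximation. We determine its approximability when customers substitute between products. We assume unit-size products, arbitrary store capacities, and nonnegative bonuses on a hierarchy of regions of any depth. Demand follows a nested logit model with dissimilarity parameters at most one. There may be any number of nests, provided that all stores share them.

We give a deterministic polynomial-time approximation scheme (PTAS) when margins are equal within each store, and when each store sets optimal prices under a store-wide price sensitivity. For fixed margins whose smallest-to-largest ratio in each store is at least $\rho$, we obtain a $(2-\rho+\varepsilon)$-approximation. For $\rho<1$, no constant ratio below $2-\rho$ is possible unless NP has subexponential-time algorithms. Finally, for multinomial logit demand with a single common assortment, we give a PTAS for arbitrary margins if stores may withhold products from their customers.

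## 1 Introduction

A chain that plans the assortments of its stores is pulled in two directions:

- Listing a product throughout a region, or throughout the chain, creates economies of scale.
- Such a product takes up shelf space in every store concerned and competes with products that local customers might otherwise buy.

Corsten et al. [5] introduced the regionalized assortment planning problem (APP) to balance these effects. In their model, the demand for a product does not depend on the other products on the shelf. Most work on single stores, in contrast, is about this dependence. We ask how well a whole chain can be planned when the dependence is taken into account.

### 1.1 Previous Work

In [5], the APP is shown to be strongly NP-hard, and the better of the fully common and the fully local solution is shown to be a 2-approximation. Bonuses for sub-regions are proposed there as future work. Fisher and Vaidyanathan [9] use heuristics to localize assortments under substitution.

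If stores are read as scenarios, the APP is the sell or hold problem of He, Ahmed, and Nemhauser [10]. Zhou et al. [20] recently gave a scheme for that problem with running time $2^{O(\varepsilon^{-2})}$ times a polynomial. This is the closest earlier result. It settles the case of additive profits and one common assortment, where it is faster than our scheme. It covers neither substitution nor sub-regions.

For monotone submodular store profits and one common assortment, guessing the size of that assortment leaves a partition matroid constraint. The algorithm of [4] then gives the ratio $e/(e-1)$. We know of no better earlier guarantee for logit demand with equal margins. Closely related problems have no PTAS unless P = NP. Examples are concave coverage [2], where everyone receives the same set, and assortment customization [6, 7, 19], where each customer type receives a subset of a shared set.

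### 1.2 Our Contribution

Our main result (Theorem 3) is a PTAS for any hierarchy of regions when store profits are built from two layers of concave functions over shared nests. The numbers of stores, nests, and levels are unrestricted. Each store may have a bounded number of customer segments. This class contains given demand, and it contains nested logit demand with equal margins or optimal prices (Lemma 1). If the hierarchy, the shared nests, or the bound on the segments is dropped, there is no PTAS unless P = NP (Theorem 2).

For fixed margins with ratio at least $\rho$, the scheme yields the approximation ratio $2-\rho+\varepsilon$ (Theorem 4). This is tight unless NP has subexponential-time algorithms (Theorem 1). In particular, the factor 2 of [5] becomes optimal under logit demand with unrestricted margins. For multinomial logit demand and one common assortment, the only obstacle is that common products divert sales from more profitable ones: if stores may withhold them, there is again a PTAS (Theorem 5).

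The main step splits the value of a nest into two parts. One depends on boundedly many products, and the other tolerates fractional products. The two parts can then be rounded independently of each other.

We use several known tools: local distributions in linear programs [18], shifting [11], submodular mutual information [12], the Efron–Stein inequality [3], and exhaustive sampling [1]. The lower bounds are short reductions from [13] and [16].

## 2 Formulation of the Problem

There are $n$ products of unit size and $m$ stores. Store $k$ has an integer capacity $K_k\le n$ and earns $\pi_k(S)$ from assortment $S$. We are also given a family $\mathcal R$ of nonempty sets of stores, called *regions*. Product $j$ earns a *bonus* $b_{jR}\ge0$ if every store in $R$ carries it. The problem is

$$
(\mathsf{RAPP})\qquad \textbf{maximize}\quad \sum_{R\in\mathcal R}\ \sum_{j\in\bigcap_{k\in R}S_k} b_{jR}+\sum_{k=1}^m\pi_k(S_k)\qquad \textbf{subject to}\quad |S_k|\le K_k\ \ \forall k .
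$$

An $\alpha$-approximation earns at least $\mathrm{OPT}/\alpha$. An instance is *two-level* if only the whole chain has nonzero bonuses, which we then denote by $b_j$. The APP, with common profits $w_j$ and local profits $v_{jk}$, is the two-level case with $\pi_k(S)=\sum_{j\in S}v_{jk}$ and $b_j=\max\{0,w_j-\sum_kv_{jk}\}$.

**Assumption 1** *The approximation scheme uses the following conditions.*

- *(a) Any two regions are disjoint or one contains the other.*
- *(b) The products are partitioned into nonempty nests $N_1,\dots,N_q$, which are the same in all stores.*
- *(c) Each store has at most $d$ customer segments. Segment $s$ has weights $u_{js}\ge0$, and*
$$
\pi_k(S)=\sum_{s\text{ of }k}\Phi_s(G_s(S)),\qquad G_s(S)=\sum_{c=1}^q g_{sc}(S),\qquad g_{sc}(S)=\varphi_{sc}\big(u_s(S\cap N_c)\big),
$$
*where $u_s(X)=\sum_{j\in X}u_{js}$. The functions $\Phi_s$ and $\varphi_{sc}$ are concave, nondecreasing, and zero at zero. They can be evaluated to any relative precision in polynomial time.*

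In the *nested logit* model, a customer of a given store buys $j\in S\cap N_c$ with probability
$$
\frac{U_c^{\gamma_c}}{1+\sum_{c'}U_{c'}^{\gamma_{c'}}}\cdot\frac{u_j}{U_c},\qquad\text{where } U_c=u(S\cap N_c)\text{ and }0<\gamma_c\le1 .
$$
The *multinomial logit* (MNL) model is the case of one nest with $\gamma_1=1$. In the *category logit* model, every nest is a separate MNL market, and the profits of the nests are added. All numerical parameters may depend on the store. Errors from evaluating irrational numbers are absorbed into $\varepsilon$ throughout.

We consider two ways of setting prices.

- With *fixed margins* $r_{jk}\ge0$, the profit $\pi_k(S)$ is the expected margin earned. The number of customers is included in the margins. The *margin ratio* is at least $\rho\in[0,1]$ if $r_{jk}\ge\rho\, r_{j'k}$ for all $j,j',k$. For category logit demand, we require this only within each nest.
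- With *optimal prices*, the store chooses margins $r_j$. This changes the weight of $j\in N_c$ to $u_je^{-\beta r_j/\gamma_c}$, where $\beta>0$ is the store's price sensitivity. The profit $\pi_k(S)$ is the best attainable expected margin times the number of customers.

**Lemma 1.** *Nested logit and category logit profits satisfy Assumption 1(c) with $d=1$ if the margin ratio is 1 or prices are optimal.*

*Proof.* Consider nested logit demand and put $\varphi_c(t)=t^{\gamma_c}$. If all margins equal $r$, take $\Phi(t)=rt/(1+t)$.

For optimal prices, we recall the calculation behind the known formula [14]. Given margins, let $\tilde U_c$ be the total weight of nest $c$, and let $\bar r_c$ be the mean margin of a purchase from it. The expected margin is at least $z$ if and only if $\sum_c\tilde U_c^{\gamma_c}(\bar r_c-z)\ge z$.

Jensen's inequality gives $U_c/\tilde U_c\ge e^{\beta\bar r_c/\gamma_c}$. Hence the term of nest $c$ is at most
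$$
U_c^{\gamma_c}\max_r e^{-\beta r}(r-z)=U_c^{\gamma_c}e^{-\beta z-1}/\beta,
$$
with equality when all margins are $z+1/\beta$. The best expected margin is therefore $W(G(S)/e)/\beta$. Here $W$ is the inverse of $t\mapsto te^t$, which is concave and increasing on $[0,\infty)$.

For category logit demand, apply these formulas to each nest and let $\Phi$ be the identity. □

## 3 Computational Complexity

Khot and Saket [13] proved the following. Fix $0<\delta<1/2$. Unless $\mathrm{NP}\subseteq\bigcap_{\eta>0}\mathrm{DTIME}(2^{n^\eta})$, no polynomial-time algorithm, given a bipartite graph $(U,V,E)$ and a number $\sigma>0$, distinguishes between these cases:

- **Yes:** Some subset of $V$ of size at least $\sigma|V|$ has at most $\delta|U|$ neighbors.
- **No:** Every subset of $V$ of size at least $\delta\sigma|V|$ has at least $(1-\delta)|U|$ neighbors.

**Theorem 1.** *Fix a rational $0\le\rho<1$. Unless $\mathrm{NP}\subseteq\bigcap_{\eta>0}\mathrm{DTIME}(2^{n^\eta})$, the RAPP has no polynomial-time approximation algorithm with a constant ratio below $2-\rho$. This holds even for two-level instances with equal capacities, MNL demand, and store-independent margins in $\{\rho,1\}$.*

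*Proof.* Take a graph as above and put $L=\lceil\sigma|V|\rceil$. We may assume $L\ge1/\delta$, since otherwise we can test all subsets of size $L$.

The stores are the $m$ vertices of $U$, each with capacity $L+1$. Every $j\in V$ is a product with margin $\rho$ and bonus $(1-\rho)m/L$. Its weight is $\delta^{-2}$ in adjacent stores and zero elsewhere. One further product has margin 1, bonus zero, and weight $\delta^{-1}$ in every store.

In the Yes case, give every store $L$ products of the promised subset and the further product. The profit is at least
$$
(1-\rho)m+(1-\delta)m/(1+\delta)\ \ge\ (2-\rho-2\delta)m .
$$

In the No case, consider any solution and let $C$ be its set of common products in $V$. No store earns more than 1. If $|C|<\delta\sigma|V|$, the total profit is thus at most $(1+\delta)m$.

Otherwise, at least $(1-\delta)m$ stores carry a product of weight $\delta^{-2}$. Each of them sells the further product with probability at most $\delta$, so it earns at most $\rho+\delta$. Since $|C|\le L+1\le(1+\delta)L$, the total profit is at most
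$$
(1-\rho)(1+\delta)m+(\rho+\delta)m+\delta m\ \le\ (1+3\delta)m .
$$
The ratio between the two cases tends to $2-\rho$ as $\delta\to0$. □

Instances satisfying Assumption 1 include the strongly NP-hard APP [5], so they have no fully polynomial scheme unless P = NP. We next show that each structural condition is needed for a PTAS.

**Theorem 2.** *Unless P = NP, the RAPP has no PTAS if Assumption 1 is relaxed in any one of three ways: (a) regions may overlap arbitrarily; (b) nests may depend on the store; (c) $d$ is unbounded.*

*Proof.* Consider 3-dimensional matching with three classes of size $\kappa$, and let $\nu$ be the size of a largest matching. For some constant $\delta>0$, it is NP-hard to distinguish $\nu=\kappa$ from $\nu\le(1-\delta)\kappa$ [16].

The products are the triples. For a set $C$ of triples, let $f_k(C)$ count the covered elements of class $k$. Deleting $|C|-f_k(C)$ triples removes all conflicts in class $k$. Thus $\nu\ge|C|-\sum_k(|C|-f_k(C))$, that is,
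$$
f_1(C)+f_2(C)+f_3(C)\le2|C|+\nu. \tag{1}
$$

(a) Make every element a store with capacity 1 and zero profit. Give each triple a bonus of 1 for the region consisting of its three elements. The optimum is $\nu$.

(b) Take three stores with capacity $\kappa$ and $\pi_k=f_k$, and let $b_j=1$. Store $k$ nests the triples by their $k$-th element and uses unit weights and $\varphi(t)=\min\{1,t\}$. A perfect matching earns $4\kappa$. By (1), a solution with common assortment $C$ earns at most $|C|+\sum_k(f_k(C)+\kappa-|C|)\le3\kappa+\nu$.

(c) Take one store with capacity $\kappa$, no bonuses, and profit $f_1+f_2+f_3$, using one segment per element. A perfect matching earns $3\kappa$, and (1) bounds every solution by $2\kappa+\nu$. □

## 4 An Approximation Scheme

**Theorem 3.** *Under Assumption 1, for every $0<\varepsilon\le1/2$, a solution with profit at least $(1-\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $n^{(d/\varepsilon)^{O(1/\varepsilon)}}$ times a polynomial in the input size.*

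It suffices to lose a fraction $O(\varepsilon)$ of the profit. We assume $\varepsilon=1/(5M)$ for an integer $M\ge3$.

### 4.1 Preliminaries

Add the whole chain and all single stores to $\mathcal R$. The regions then form a tree whose leaves are the stores. Write $R^+$ for the parent of $R$, and put $K_R=\min_{k\in R}K_k$.

A *plan* is a family of sets $S_R$ with $S_{R^+}\subseteq S_R$. Its profit is $\sum_R\sum_{j\in S_R}b_{jR}+\sum_k\pi_k(S_k)$, and it is *feasible* if $|S_k|\le K_k$ for all $k$. Since bonuses are nonnegative, the RAPP is equivalent to finding a best feasible plan.

For a set function $F$, write $F(X\mid Y)=F(X\cup Y)-F(Y)$. A nondecreasing concave function of a monotone submodular function is monotone submodular. Hence $g_{sc}$, $G_s$, and $\pi_k$ are monotone submodular. Every $\varphi\in\{\varphi_{sc},\Phi_s\}$ also satisfies
$$
\varphi(\lambda t)\ge\lambda\varphi(t)\qquad(0\le\lambda\le1). \tag{2}
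$$

We may assume that these functions are piecewise linear with rational data. Indeed, the nonzero arguments that occur lie in an interval covered by a geometric grid of ratio $1+\varepsilon$ and polynomial size. Take rational lower estimates, accurate to a factor $1+\varepsilon$, at zero and at the grid points. Replace the function by the least nondecreasing concave majorant of these estimates. We do this first for each $\varphi_{sc}$ and then for each $\Phi_s$. By (2), every profit changes by a factor of at most $(1+\varepsilon)^4$.

We need two probabilistic estimates.

**Lemma 2.** *Let $F\ge0$ be monotone submodular with $F(\{j\}\mid\emptyset)\le w$ for all $j$. Let $X$ be the union of independent random sets $X_1,\dots,X_N$, each of size at most $h$. Then $\operatorname{Var}F(X)\le hw\,\mathbb E F(X)$.*

*Proof.* Let $X^{-i}$ be the union of all sets except $X_i$, and put $D_i=F(X)-F(X^{-i})$. Since $F(X^{-i})$ does not depend on $X_i$, the Efron–Stein inequality [3, Theorem 3.1] gives $\operatorname{Var}F(X)\le\sum_i\mathbb E D_i^2$.

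We have $0\le D_i\le hw$. By submodularity, $D_i\le F(X_i\mid X_1\cup\dots\cup X_{i-1})$, and so $\sum_iD_i\le F(X)$. □

The next lemma says that a small head start makes up for the gap in Jensen's inequality.

**Lemma 3.** *Let $\varphi$ be one of the functions $\varphi_{sc}$, and let $a\ge0$ and $\Delta>0$. If a random variable $U\ge0$ satisfies $\operatorname{Var}U\le\varepsilon\Delta\,\mathbb EU$, then*
$$
\mathbb E\varphi(a+U)-\varphi(a)\ \ge\ (1-\varepsilon)\big(\varphi(a+\Delta+\mathbb EU)-\varphi(a+\Delta)\big).
$$

*Proof.* The function $\varphi$ is a nonnegative combination of functions $\min\{\cdot,\theta\}$ with $0<\theta\le\infty$, so it suffices to treat one of these. If $\theta\le a+\Delta$ or $\mathbb EU=0$, the right-hand side is zero.

Otherwise it equals $(1-\varepsilon)\mu$, where $\mu=\min\{\mathbb EU,\theta-a-\Delta\}$. The variable $U'=\mu U/\mathbb EU\le U$ has mean $\mu$ and variance at most $\varepsilon\Delta\mu$. Using $\max\{0,y-\Delta\}\le y^2/(4\Delta)$ with $y=U'-\mu$, we bound the left-hand side by
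$$
\mathbb E\min\{U,\theta-a\}\ \ge\ \mathbb E\min\{U',\mu+\Delta\}\ \ge\ \mu-\frac{\operatorname{Var}U'}{4\Delta}\ \ge\ (1-\varepsilon)\mu .\qquad\square
$$

Define the integers
$$
t_i=(1+d/\varepsilon^2)^i,\qquad h_i=dt_i/\varepsilon\quad(0\le i\le1/\varepsilon),\qquad \ell=2h_{1/\varepsilon}/\varepsilon^3,\qquad K_0=d\ell/\varepsilon .
$$
Note that $t_{i+1}-t_i=h_i/\varepsilon$.

In Sections 4.2 and 4.3, we assume that $K_k\ge K_0$ for all $k$. We also fix a set $J$ of at most $K_0$ products that the root must carry. Let $\mathrm{OPT}(J)$ be the best profit of a feasible plan with $J\subseteq S_{\rm root}$.

### 4.2 A Linear Program

Using fractional products inside $\varphi_{sc}$ overestimates the profit when a store carries few products of nest $c$. This can happen in every nest, however large the capacity is. We therefore keep exact track of the first few products that enter each nest along a path of the tree.

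Let $T^i_{sc}$ consist of the $t_i$ products of $N_c$ with the largest weights $u_{js}$, or of all of $N_c$ if it is smaller. Ties are broken in a fixed order.

Fix $0\le i<1/\varepsilon$ and put $h=h_i$. When $s$ and $c$ are clear, we write $g=g_{sc}$, $T=T^i_{sc}$, and $T'=T^{i+1}_{sc}$. Split $g$ as
$$
g(X)=I(X)+g(X\mid T),\qquad\text{where } I(X)=g(T)-g(T\mid X). \tag{3}
$$
The function $I$ is nondecreasing and takes values in $[0,g(T)]$. It equals $g(T)$ when $X\supseteq T$.

A *head* of nest $c$ is a subset of $N_c$ of size at most $h$. It is *full* if its size is $h$. For a segment $s$ of store $k$, define
$$
\alpha_{sc}(H)=\begin{cases}g(T),&\text{if $H$ is full,}\\ I(H),&\text{else,}\end{cases}
\qquad
\psi_{sc}(x)=\varphi_{sc}\Big(u_s(T')+\sum_{j\in N_c\setminus T'}u_{js}x_{jk}\Big)-g(T').
$$

The program has the following variables. For each $R$ and $c$, there is a probability distribution $p_{Rc}$ on the heads of nest $c$. If $R$ is not the root, there is also a distribution $\tilde p_{Rc}$ on pairs of heads $H'\subseteq H$, whose marginals must be $p_{R^+c}$ and $p_{Rc}$. Finally, there are nonnegative variables $x_{jR}$, $y_{jR}$, $z_{jR}$, and $\Gamma_s$.

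$$
(\mathsf{LP}_i)\quad
\begin{array}{lll}
\textbf{maximize}&\displaystyle\sum_{j,R}b_{jR}x_{jR}+\sum_s\Phi_s(\Gamma_s)\\[2mm]
\textbf{subject to}&\displaystyle\Gamma_s\le\sum_c\Big(\sum_Hp_{kc}(H)\alpha_{sc}(H)+\psi_{sc}(x)\Big)&\forall k,\ s\text{ of }k\\[2mm]
&y_{jR}=\sum_{H\ni j}p_{Rc}(H)&\forall R,\ c,\ j\in N_c\\
&x_{jR}=y_{jR}+z_{jR}\le1&\forall j,R\\
&z_{jR^+}\le z_{jR}&\forall j,\ R\ne\text{root}\\
&\sum_jx_{jk}\le K_k&\forall k\\
&x_{j,\rm root}=1&\forall j\in J
\end{array}
$$

Since $\Phi_s$ and $\psi_{sc}$ are concave and piecewise linear, this is a linear program whose size is $n^{O(h)}$ times a polynomial. In any solution, $x$, $y$, and $z$ are nondecreasing from the root to the leaves. In particular, $\sum_jx_{jR}\le K_R$ for all $R$.

**Lemma 4.** *For some $0\le i<1/\varepsilon$, the value of $\mathsf{LP}_i$ is at least $(1-\varepsilon)\mathrm{OPT}(J)$.*

*Proof.* Let $S$ be a plan attaining $\mathrm{OPT}(J)$. For a given $i$, choose heads from the root downwards. The head $H_{Rc}$ extends the parent's head to a subset of $S_R\cap N_c$ of size $\min\{h,|S_R\cap N_c|\}$.

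Let $p$ and $\tilde p$ be the corresponding point masses, and let $x_{jR}$ indicate $j\in S_R$. If $j\in(S_R\cap N_c)\setminus H_{Rc}$, then this head is full and stays unchanged below $R$. Thus $z=x-y$ is nondecreasing, as required. The first term of the objective is exactly the bonus of $S$.

Consider a segment $s$ of store $k$. The head $H_{kc}$ is either full or equal to $S_k\cap N_c$. In both cases $\alpha_{sc}(H_{kc})\ge I(S_k)$. Moreover, $\psi_{sc}(x)=g(S_k\mid T')$. By (3), we may take $\Gamma_s=G_s(S_k)-D^i_s$, where
$$
D_s^i=\sum_c\big(g_{sc}(S_k\mid T^i_{sc})-g_{sc}(S_k\mid T^{i+1}_{sc})\big)\ge0 .
$$
The sum of $D_s^i$ over $i$ telescopes and is at most $G_s(S_k)$. By (2), the average of $\Phi_s(\Gamma_s)$ over the $1/\varepsilon$ choices of $i$ is at least $(1-\varepsilon)\Phi_s(G_s(S_k))$. Summing over $s$ proves the claim. □

### 4.3 Rounding

Choose the $i$ for which $\mathsf{LP}_i$ has the largest value, and take an optimal solution.

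For each segment $s$, build a set $Q_s$ of $\ell$ products greedily, each time adding the product that increases $G_s$ most. By submodularity,
$$
G_s(\{j\}\mid Q_s)\le G_s(Q_s)/\ell\qquad\text{for all }j. \tag{4}
$$

**Algorithm 1** Rounding the linear program

1. Independently for each nest $c$, draw the root's head from $p_{{\rm root},c}$. Moving down the tree, draw $H_{Rc}$ from $\tilde p_{Rc}$ conditioned on the parent's head.
2. Independently for each product $j$, draw $\theta_j$ uniformly from $[0,1)$. With the convention $0/0=0$, set
$$
Z_R=\Big\{j:\theta_j<\frac{z_{jR}}{1-y_{jR}}\Big\},\qquad A_R=Z_R\cup\bigcup_cH_{Rc}.
$$
3. For each store $k$, obtain $B_k$ from $A_k$ by adding, for every segment $s$ of $k$, the set $Q_s$ and all sets $T^i_{sc}$ for which $H_{kc}$ is full. For all other regions, set $B_R=A_R$.
4. Call $R$ *good* if $|A_R|\le(1+\varepsilon)K_R$. From the root downwards, set $S_R=B_R$ if $R$ is good. Otherwise set $S_R=S_{R^+}$, or $S_R=J$ if $R$ is the root.

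**Lemma 5.** *We have $\Pr[j\in A_R]=x_{jR}$. With probability one, Algorithm 1 returns a plan with $J\subseteq S_{\rm root}$ and $|S_k|\le(1+4\varepsilon)K_k$ for all $k$.*

*Proof.* The heads are independent of $\theta_j$, so $\Pr[j\in A_R]=y_{jR}+z_{jR}=x_{jR}$. In particular, $J\subseteq A_{\rm root}$ with probability one.

We claim that $Z_{R^+}\subseteq Z_R$. If $y_{jR}<1$, the threshold for $\theta_j$ does not decrease from $R^+$ to $R$, because $y$ and $z$ do not. If $y_{jR}=1$, then $z_{jR^+}\le z_{jR}=0$ and both thresholds are zero. The heads are nested as well, so $A_{R^+}\subseteq A_R$.

By induction, every region other than a store satisfies $S_R\subseteq A_R$ and $|S_R|\le(1+\varepsilon)K_R$. Hence $S$ is a plan, and the size bound holds for stores that are not good.

In step 3, each full head contains $h$ products and causes at most $dt_i=\varepsilon h$ additions. The sets $Q_s$ add at most $d\ell\le\varepsilon K_k$ products. A good store therefore has $|B_k|\le(1+\varepsilon)|A_k|+\varepsilon K_k\le(1+4\varepsilon)K_k$. □

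The profit of the plan is at least
$$
\Pi=\sum_{R\text{ good}}\ \sum_{j\in A_R}b_{jR}+\sum_{k\text{ good}}\pi_k(B_k).
$$

**Lemma 6.** *We have $\mathbb E\,\Pi\ge(1-5\varepsilon)\mathrm{OPT}(J)$.*

*Proof.* For a fixed region $R$, the set $A_R$ is a union of independent *blocks* of size at most $h$. These are the heads $H_{Rc}$ and the sets $Z_R\cap\{j\}$.

*Bonuses.* Fix $j\in N_c$, and let $X$ be the union of all blocks except $H_{Rc}$ and $Z_R\cap\{j\}$. Then $X$ is independent of the event $j\in A_R$. We have $\mathbb E|X|\le K_R$, and Lemma 2 gives $\operatorname{Var}|X|\le hK_R$.

If $R$ is not good, then $|X|>(1+\varepsilon)K_R-h-1\ge(1+\varepsilon/2)K_R$. By Chebyshev's inequality, $|X|$ is this large with probability at most $4h/(\varepsilon^2K_R)\le\varepsilon$. Consequently,
$$
\Pr[R\text{ good}]\ge1-\varepsilon,\qquad \Pr[R\text{ good and }j\in A_R]\ge(1-\varepsilon)x_{jR}. \tag{5}
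$$

*The value of one nest.* Fix a segment $s$ of store $k$ and a nest $c$. If $H_{kc}$ is full, then $B_k\supseteq T$. Otherwise, we use $B_k\supseteq H_{kc}$. In both cases, $I(B_k)\ge\alpha_{sc}(H_{kc})$.

Put $a=u_s(T)$, $\Delta=u_s(T'\setminus T)$, and $U=u_s((A_k\cap N_c)\setminus T')$. Then
$$
g(B_k\mid T)\ge\varphi_{sc}(a+U)-\varphi_{sc}(a),\qquad \psi_{sc}(x)=\varphi_{sc}(a+\Delta+\mathbb EU)-\varphi_{sc}(a+\Delta).
$$
We claim that $\mathbb E\,g(B_k\mid T)\ge(1-\varepsilon)\psi_{sc}(x)$. This is trivial if $N_c\setminus T'$ contains no product of positive weight.

Otherwise, let $w>0$ be the largest weight in $N_c\setminus T'$. The set $T'\setminus T$ then contains $h/\varepsilon$ products of weight at least $w$, so $hw\le\varepsilon\Delta$. Lemma 2 gives $\operatorname{Var}U\le\varepsilon\Delta\,\mathbb EU$, and Lemma 3 proves the claim.

Summing (3) over the nests, we obtain
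$$
\mu:=\mathbb E\,G_s(B_k)\ge(1-\varepsilon)\Gamma_s. \tag{6}
$$

*The value of one segment.* Let $Q$ be the union of the greedy sets of store $k$, and put $F(X)=G_s(X\cup Q)$. By (4), each product has marginal value at most $G_s(Q_s)/\ell\le\mu/\ell$ under $F$.

Enlarge each full head by the additions that it causes in step 3. The blocks remain independent and have size at most $2h$. Applying Lemma 2 to $F$ gives
$$
\operatorname{Var}G_s(B_k)\le2h\mu^2/\ell\le\varepsilon^3\mu^2 .
$$
Hence $G_s(B_k)\ge(1-\varepsilon)\mu$ with probability at least $1-\varepsilon$. By (5), with probability at least $1-2\varepsilon$ this holds and $k$ is good. By (2) and (6), segment $s$ thus contributes at least
$$
(1-2\varepsilon)(1-\varepsilon)^2\Phi_s(\Gamma_s)\ge(1-4\varepsilon)\Phi_s(\Gamma_s)
$$
to $\mathbb E\,\Pi$. Together with (5) and Lemma 4, this proves the lemma. □

**Lemma 7.** *A plan with the properties in Lemma 5 and profit at least $(1-6\varepsilon)\mathrm{OPT}(J)$ can be computed deterministically in time $n^{O(K_0)}$ times a polynomial.*

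*Proof.* We use the method of conditional expectations. There are $N=q|\mathcal R|+n$ random choices: the heads, taken from the root downwards, and the $\theta_j$. For each $\theta_j$, only its position among at most $|\mathcal R|$ thresholds matters.

After any initial choices have been fixed, the blocks at a region remain independent, and their distributions can be computed along the path from the root. The conditional expectations of the bonus terms of $\Pi$ can then be computed exactly by convolving the distributions of product counts.

For the term of a segment $s$ of store $k$, we proceed as follows, with $\eta=\varepsilon/(2nN)$.

- For each nest $c$ and each value of $H_{kc}$, scan the products of $N_c$. Maintain the joint distribution of the number of scanned products in $A_k$ and the weight of the scanned products in $B_k$.
- Apply $\varphi_{sc}$ to the weight and average over the head.
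- Convolve these joint distributions over the nests. The final count determines whether $k$ is good, and $\Phi_s$ is applied to the final value.

After every addition, round the second coordinate down to a power of $1+\eta$ unless it is zero. This keeps the tables within the claimed size. By (2), the roundings lose a factor of at most $(1+\eta)^n$ within the nests and at most $(1+\eta)^n$ across them.

We thus obtain a lower estimate of each conditional expectation of $\Pi$ that is accurate to a factor $(1+\eta)^{2n}$. At each step, choose the outcome of positive probability with the largest estimate. The total loss is a factor of at most $(1+\eta)^{2nN}\le e^\varepsilon$. □

### 4.4 Small Stores and Feasibility

*Proof of Theorem 3.* We now allow arbitrary capacities. Call a region *small* if $K_R<K_0$, and *large* otherwise. All ancestors of a small region are small.

For each region $R$ that is small or maximal among the large ones, and each set $J$ with $|J|\le\min\{K_R,K_0\}$, we compute a plan for the subtree of $R$ with $J\subseteq S_R$. We work from the leaves upwards.

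- If $R$ is large, apply Lemma 7 to its subtree.
- If $R$ is small, try all sets $S_R\supseteq J$ of size at most $K_R$. Combine each with the plans stored for the children of $R$ and the prescribed set $S_R$, and keep the best result.

By induction, each stored plan earns at least $1-6\varepsilon$ times the optimum of its subproblem. At the root, with $J=\emptyset$, we obtain a plan $S$ with profit at least $(1-6\varepsilon)\mathrm{OPT}$. Small stores meet their capacities, and large stores satisfy $|S_k|\le(1+4\varepsilon)K_k$.

Order every set $S_R$ so that the ordered set $S_{R^+}$ is an initial segment of it. For a residue $r$ modulo $M=1/(5\varepsilon)$, delete from every $S_R$ the products whose position is congruent to $r$. A product keeps its position in all descendants, so the result is a plan. It is feasible, because a large store retains at most
$$
(1-5\varepsilon)(1+4\varepsilon)K_k+1\le K_k
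$$
products.

Each product of each $S_R$ survives for a fraction $1-5\varepsilon$ of the residues. Let $e_{jk}$ be the marginal profit of $j\in S_k$ over its predecessors in $S_k$. Submodularity gives $\pi_k(X)\ge\sum_{j\in X}e_{jk}$ for all $X\subseteq S_k$, with equality for $X=S_k$. The best residue therefore retains at least a fraction $1-5\varepsilon$ of the total profit, which leaves at least $(1-11\varepsilon)\mathrm{OPT}$.

The running time follows from $K_0=(d/\varepsilon)^{O(1/\varepsilon)}$. □

## 5 Unequal Fixed Margins

With unequal margins, an additional product can lower a store's profit, so Theorem 3 does not apply directly. We apply it to a lower estimate of the profit and compare the result with the fully local solution. This refines the two-candidate algorithm of [5].

**Lemma 8.** *Suppose that $\rho\,\pi_k(S)\le f_k(S)\le\pi_k(S)$ whenever $|S|\le K_k$. Take a solution that attains a fraction $1-\varepsilon$ of the optimum for the store profits $f_k$, and a solution that maximizes each $\pi_k$ separately. The better of the two earns at least $(1-\varepsilon)\mathrm{OPT}/(2-\rho)$.*

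*Proof.* Write $\mathrm{OPT}=B+V$, where $B$ is the bonus and $V$ is the total store profit of an optimal solution. The two solutions earn $P_1\ge(1-\varepsilon)(B+\rho V)$ and $P_2\ge V$. Hence
$$
(2-\rho)\max\{P_1,P_2\}\ge P_1+(1-\rho)P_2\ge(1-\varepsilon)\mathrm{OPT}.\qquad\square
$$

**Theorem 4.** *Suppose that Assumption 1(a) and (b) hold and that demand is nested logit or category logit, with fixed margins of ratio at least $\rho$. For every fixed $\varepsilon>0$, the RAPP has a polynomial-time $(2-\rho+\varepsilon)$-approximation algorithm.*

*Proof.* Obtain $f_k$ by replacing every margin by $\rho$ times the largest margin of the store. For category logit demand, use the largest margin of the nest instead. Then $\rho\,\pi_k\le f_k\le\pi_k$, and Theorem 3 applies to the $f_k$ by Lemma 1.

For a single store with a bound on the total number of products, an optimal assortment can be found in polynomial time under MNL demand [17] and under nested logit demand with $\gamma_c\le1$ [8]. For category logit demand, we solve each nest for every capacity and divide $K_k$ among the nests by dynamic programming. Now apply Lemma 8. □

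By Theorem 1, the constant $2-\rho$ is best possible under the complexity assumption stated there. That proof relies on common products diverting sales from a more profitable product. For two-level MNL instances, this is the only obstacle. Let
$$
\bar\pi_k(S)=\max_{X\subseteq S}\pi_k(X)
$$
be the profit of a store that stocks $S$ but may withhold some of these products from its customers.

**Theorem 5.** *Consider two-level instances with MNL demand and arbitrary fixed margins.*

*(i) The RAPP with store profits $\bar\pi_k$ has a PTAS.*

*(ii) Suppose that $\pi_k(S)\ge\rho\,\pi_k(X)$ whenever $X\subseteq S$ and $|S|\le K_k$. Then, for every fixed $\varepsilon>0$, the RAPP with store profits $\pi_k$ has a polynomial-time $(2-\rho+\varepsilon)$-approximation algorithm.*

*Proof.* Part (ii) follows from (i) and Lemma 8 with $f_k=\rho\bar\pi_k$. For (i), let $1/\varepsilon\ge4$ be an integer.

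*Reduction to a choice of targets.* For a target $\tau\ge0$, define
$$
a^\tau_{jk}=u_{jk}\max\{0,r_{jk}-\tau\},\qquad f_k^\tau(S)=\min\Big\{\tau,\sum_{j\in S}a^\tau_{jk}\Big\}.
$$
Clearing the denominator of the MNL profit, as in [17], shows that $\bar\pi_k(S)\ge\tau$ if and only if $\sum_{j\in S}a^\tau_{jk}\ge\tau$. Since $a^\tau_{jk}$ is nonincreasing in $\tau$, it follows that $f^\tau_k\le\bar\pi_k$.

Compute $V_k=\max_{|S|\le K_k}\pi_k(S)$, and note that $\sum_kV_k\le\mathrm{OPT}$. We restrict the target of store $k$ to $\{\varepsilon V_k,2\varepsilon V_k,\dots,V_k\}$. For each feasible $S$, one of these targets satisfies $f_k^\tau(S)\ge\bar\pi_k(S)-\varepsilon V_k$.

Once a target is fixed for each store, the profits $f_k^\tau$ satisfy Assumption 1. By Theorem 3, it suffices to list polynomially many target vectors such that one of them gives an instance with optimum at least $(1-4\varepsilon)\mathrm{OPT}$.

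For a common assortment $C$, let $F_k^\tau(C)$ be the largest value of $f_k^\tau$ on a feasible superset of $C$. Such a superset is obtained by adding the products with the largest $a^\tau_{jk}$. With $L_\lambda=\{j:a^\tau_{jk}>\lambda\}$, this gives
$$
F_k^\tau(C)=\min\Big\{\tau,\int_0^\infty\min\{|L_\lambda|,Y_\lambda\}\,d\lambda\Big\},\qquad Y_\lambda=K_k-|C\setminus L_\lambda|. \tag{7}
$$

Let $C^*$ be the common assortment of an optimal solution. For every feasible common assortment of size at most $1/\varepsilon$, we list the targets that maximize (7). This covers the case $|C^*|\le1/\varepsilon$.

Otherwise, obtain $C$ from $C^*$ by removing the $\lceil\varepsilon|C^*|\rceil\le2\varepsilon|C^*|$ products with the smallest bonuses. No value $F_k^\tau$ decreases. Therefore
$$
\sum_{j\in C}b_j+\sum_k\max_\tau F_k^\tau(C)\ge(1-3\varepsilon)\mathrm{OPT},\qquad Y_\lambda\ge K_k-|C|\ge\varepsilon|C|>0 .
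$$

*Finding the targets from a sample.* Draw $\varepsilon^{-6}$ products independently and uniformly from $C$. Estimate $|C\setminus L_\lambda|$ by $|C|$ times the fraction of the sample outside $L_\lambda$. Substituting this in (7) gives estimates $\hat Y_\lambda\ge0$ and $\hat F_k^\tau$.

The estimate $\hat Y_\lambda$ is unbiased and has standard deviation at most $\varepsilon^3|C|$. Hence $\mathbb E|\hat Y_\lambda-Y_\lambda|\le\varepsilon^2Y_\lambda$. For $t,\hat y\ge0$ and $y>0$, we have
$$
|\min\{t,\hat y\}-\min\{t,y\}|\le\min\{t,y\}\,|\hat y-y|/y .
$$
Applying this to both minima in (7) yields $\mathbb E|\hat F_k^\tau-F_k^\tau(C)|\le\varepsilon^2V_k$. If the integral in (7) is zero, so is its estimate.

Give each store the target that maximizes $\hat F_k^\tau$. Its loss against the best target is at most the sum of its $1/\varepsilon$ absolute estimation errors, which has expectation at most $\varepsilon V_k$. For some sample, the total loss is thus at most $\varepsilon\,\mathrm{OPT}$.

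These targets depend only on the sample and on $|C|$. We list them for all of the at most $n^{\varepsilon^{-6}+1}$ possibilities. □

The parameter in Theorem 5(ii) is a monotonicity ratio in the sense of [15]. It can always be taken to be at least the margin ratio, so Theorem 1 shows that this bound is tight as well. It equals 1 whenever $r_{jk}\ge V_k$ for all $j$ and $k$, because adding a product moves the MNL profit towards that product's margin. Such two-level instances have a PTAS however widely their margins differ.

## 6 Conclusion

Under nested logit demand with shared nests, a chain with any hierarchy of regions can be planned almost optimally in polynomial time, provided that margins are equal within each store or prices are set optimally under a store-wide price sensitivity. For fixed margins of ratio at least $\rho$, the approximation threshold is $2-\rho$ unless NP has subexponential-time algorithms.

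These results classify approximability. The exponents in the running times are far too large for direct use, and we do not know whether a scheme with running time $f(\varepsilon,d)$ times a fixed polynomial exists. We have also not treated individual product sizes, nor extended Theorem 5 to nests or sub-regions.
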